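# Training a linearly parametrized terminal cost for predictive control is PPAD-complete below a horizon threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive control can use a terminal cost trained by approximate dynamic programming, with the approximation error compensated by a longer prediction horizon $N$. This work asks how long that horizon must be if the terminal cost is linear in its weights and any training method is allowed. The optimal cost is assumed to be at most $\gamma$ times the stage cost. Further, on a compact convex set of weights, every Bellman update is assumed to have a fit with error at most $c<1$ times the stage cost. Then weights exist that stabilize at every horizon. For finite systems and fixed $c,\gamma,N$, the complexity of finding stabilizing weights is governed by $\chi=c\gamma(1-1/\gamma)^{N-1}$. Approximate value iteration finds them in polynomial time if $\chi<1/2$, whereas the problem is PPAD-complete if $\chi\ge240$. Unless PPAD is tractable, the shortest horizon that efficient training can guarantee is therefore $\gamma\ln(c\gamma)+O(\gamma)$ for $c\gamma\ge1$. If the cost of a stabilizing controller is supplied, it remains PPAD-hard for $\chi\ge240$ to come within any fixed factor of the optimal performance.

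## I. Introduction

A predictive controller replaces an infinite-horizon optimal control problem by a finite one that is solved anew at every state. The prediction horizon largely determines the online effort, and too short a horizon can lead to instability. If the optimal cost is at most $\gamma$ times the stage cost, about $\gamma\ln\gamma$ steps suffice without any terminal cost [1]. If the optimal cost itself is the terminal cost, one step suffices. Learning a terminal cost is an attempt to move from the first situation towards the second.

Approximate value iteration (AVI) is the standard way of doing so. Heydari [2] considered fitting errors bounded by $c$ times the stage cost and proved that the greedy controller is stabilizing for sufficiently small $c$. Beckenbach and Streif [3] used the trained function as a terminal cost and showed that every $c<1$ can be compensated by a long enough horizon. They observed that their horizon is large and left its reduction open. The analysis was continued in [4], and Köhler, Zeilinger and Grüne [5] derived tight Lyapunov estimates for general terminal costs.

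These results analyze a terminal cost that has already been trained. They do not say whether the long horizon is caused by the analysis, by the training method or by the approximation architecture. A different method might obtain a much shorter horizon from the same basis functions.

Known complexity results do not decide this either. Verifying stability of a given linear predictive controller is undecidable [6], but this does not preclude stabilizing design. Reinforcement learning is computationally hard if only the optimal value functions are linear in the features [7]. If all Bellman updates are linear in the features, efficient algorithms exist for finite-horizon problems [8]. These use separate weights at each stage.

This work shows, for linear architectures that fit all Bellman updates with margin $c$, that the obstacle is computational. Section II shows that the architecture always contains a terminal cost that stabilizes with horizon one. It also recalls that AVI succeeds with horizon $\gamma\ln(c\gamma)+O(\gamma)$. Section III contains the main result: for finite systems, shortening the latter horizon by a fixed multiple of $\gamma$ makes it PPAD-complete to find *any* stabilizing weights. In this worst-case sense, the design of [3] is optimal among all efficient training methods up to $O(\gamma)$ steps, unless PPAD is tractable. Section IV transfers the hardness to two classes of continuous systems.

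## II. Problem Setup and Preliminaries

Consider the system
$$x(k+1)=f(x(k),u(k))$$
on a compact set $\mathbb X\subset\mathbb R^n$ containing the origin. At each state there is a nonempty set $\mathbb U(x)$ of admissible inputs, which keep the state in $\mathbb X$. The stage cost $l$ is nonnegative, $0\in\mathbb U(0)$, $f(0,0)=0$ and $l(0,0)=0$. The system is called *finite* if $\mathbb X$ and all $\mathbb U(x)$ are finite. All minima over inputs and input sequences are assumed to be attained.

Let $J(x,\kappa)$ be the infinite-horizon cost of a controller $\kappa$, let $V$ be the optimal cost, and put $l^\ast(x)=\min_u l(x,u)$. The Bellman operator
$$TW(x)=\min_{u\in\mathbb U(x)}\{l(x,u)+W(f(x,u))\}$$
is monotone and satisfies $TV=V$. Inequalities between functions are meant on all of $\mathbb X$.

**Assumption 1.** There are $\mathcal K$-functions with $\underline\alpha(\|x\|)\le l^\ast(x)\le\overline\alpha(\|x\|)$, and there is $\gamma>1$ with $V\le\gamma l^\ast$.

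Write $\rho=1-1/\gamma$. For a terminal cost $V_f$ and a horizon $N\ge1$, the predictive controller solves
$$\mathcal V_N(x)=\min_{u(\cdot)}\ \sum_{k=0}^{N-1}l(x(k),u(k))+V_f(x(N)),\qquad x(0)=x,\tag{1}$$
and applies the first input $\kappa_N(x)$ of a minimizing sequence. Thus $\mathcal V_N=T^NV_f$. As in [3], there is no terminal constraint. The controller is *stabilizing* if it renders the origin asymptotically stable on $\mathbb X$.

### A. Approximate Dynamic Programming

Let $\Phi:\mathbb X\to\mathbb R^{n_w}$ be a bounded vector of basis functions with $\Phi(0)=0$, and let $\hat V_w=w^\top\Phi$.

**Assumption 2.** There are $c\in(0,1)$, $\gamma_0\ge1$ and a nonempty compact convex set $\mathbb W\subset\mathbb R^{n_w}$ with the following property. Every $w\in\mathbb W$ satisfies $0\le\hat V_w\le\gamma_0l^\ast$ and has a *fit*, that is, a $w^+\in\mathbb W$ with
$$|\hat V_{w^+}-T\hat V_w|\le c\,l^\ast.\tag{2}$$

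AVI starts at some $w(0)\in\mathbb W$ and takes $w(i+1)$ to be any fit of $w(i)$. In the stabilizing variant of [2], [3], the initial weights approximate the cost of a known stabilizing controller $\mu$:
$$|\hat V_{w(0)}(x)-l(x,\mu(x))-\hat V_{w(0)}(f(x,\mu(x)))|\le c\,l^\ast(x).\tag{3}$$

*Remark 1.* In [2], [3], the bound (2) is assumed along one run and on a training subdomain. Assumption 2 makes it a property of the architecture on all of $\mathbb X$, a relative version of the inherent Bellman error [9]. The existence result below uses this stronger form. The hardness result holds in spite of it.

### B. Preliminary Analysis

The arguments of this subsection are short and follow known lines. The error propagation is that of relaxed dynamic programming [10]. Topological fixed point theorems were applied to AVI in [11]. The statements hold for every choice among the minimizers of (1).

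**Lemma 1.** Let Assumption 1 hold, and let $c'\in[0,1)$, $s\ge0$ and $W\ge0$. If $|W-V|\le(c'+s)V$ and $|W^+-TW|\le c'l^\ast$, then $|W^+-V|\le(c'+\rho s)V$.

*Proof.* Abbreviate $l=l(x,u)$ and $x^+=f(x,u)$, and note that $l\ge V(x)/\gamma$. For an input that is optimal for $V$,
$$W^+(x)\le(1+c')l+(1+c'+s)V(x^+)=(1+c'+s)V(x)-sl\le(1+c'+\rho s)V(x).$$
Put $s'=\min\{s,1-c'\}$, so that $W\ge(1-c'-s')V$. For an input that is optimal for $TW$,
$$W^+(x)\ge(1-c')l+(1-c'-s')V(x^+)\ge(1-c'-s')V(x)+s'l\ge(1-c'-\rho s')V(x).\qquad\blacksquare$$

**Proposition 1.** Let Assumptions 1 and 2 hold. There is $w\in\mathbb W$ with
$$|\hat V_w-T\hat V_w|\le c'l^\ast\tag{4}$$
for $c'=c$. Whenever $w\in\mathbb W$ satisfies (4) with some $c'<1$, the terminal cost $V_f=\hat V_{w/(1-c')}$ is stabilizing for every $N\ge1$, and
$$J(\cdot,\kappa_N)\le\Big(1+\frac{2c'}{1-c'}\rho^N\Big)V.\tag{5}$$

*Proof.* The map that assigns to $w$ the set of its fits has nonempty convex values. Its graph is closed, since boundedness of $\Phi$ makes $T\hat V_w(x)$ continuous in $w$. Kakutani's theorem gives (4).

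At a minimizer $u$ for $T\hat V_w(x)$, (4) yields $(1-c')l(x,u)+\hat V_w(f(x,u))\le\hat V_w(x)$. Hence $TV_f\le V_f$, so $\mathcal V_N\le\mathcal V_{N-1}$ and
$$\mathcal V_N(f(x,\kappa_N(x)))+l(x,\kappa_N(x))\le\mathcal V_N(x).$$
Repeated use of Lemma 1 with $W^+=W=\hat V_w$ gives $|\hat V_w-V|\le c'V$, and thus $|V_f-V|\le\frac{2c'}{1-c'}V$. Applying Lemma 1 another $N$ times with zero error bounds $\mathcal V_N$ by the right side of (5). Since also $\mathcal V_N\ge l^\ast$, it is a Lyapunov function, and $J(\cdot,\kappa_N)\le\mathcal V_N$. $\blacksquare$

The architecture by itself therefore never forces a long horizon. AVI, however, need not converge to such weights. Its guarantee depends on
$$\chi=c\,\gamma\,\rho^{N-1}.\tag{6}$$

**Proposition 2.** Let Assumptions 1 and 2 hold and let $V_f=\hat V_{w(i)}$ be an AVI iterate. If $\chi_i:=(c+\gamma_0\rho^i)\gamma\rho^{N-1}<1/2$, then $\kappa_N$ is stabilizing and $J(\cdot,\kappa_N)\le V/(1-2\chi_i)$.

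*Proof.* Lemma 1 gives $|V_f-V|\le(c+\gamma_0\rho^i)V$. With $d=\chi_i/\gamma$, it further gives $\mathcal V_{N-1}\ge(1-d)V$ and $\mathcal V_N\le(1+d)V$. Along the closed loop,
$$l+(1-d)V(x^+)\le\mathcal V_N(x)\le(1-d)V(x)+2\chi_i\,l .$$
Thus $(1-d)V$ decreases by at least $(1-2\chi_i)l$ in each step. $\blacksquare$

### C. The Class PPAD

PPAD is the class of search problems that reduce in polynomial time to approximating a Brouwer fixed point [12]. Its complete problems, which include computing Nash equilibria, are widely believed to have no polynomial-time algorithm. The following one is used here.

An instance of Pure-Circuit consists of nodes and gates, with each node the output of exactly one gate. Cycles are allowed. A solution assigns to each node a value in $\{0,1,\bot\}$ such that all gates are satisfied. There are two types of gates.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output must be $1$. If some input is $1$, the output must be $0$.
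- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

**Theorem 1** (from [13, Thm. 2.1]). Pure-Circuit is PPAD-complete.

## III. Stability and Performance Analysis

Fix a horizon $N$ and rational numbers $c\in(0,1)$, $\gamma>1$ and $\Lambda>1+2c\rho^N/(1-c)$. An *instance* consists of a finite system with rational tables for $l$ and $\Phi$, a rational polytope $\mathbb W$ given by inequalities, and a rational $\gamma_0$. It is promised to satisfy Assumptions 1 and 2. Two training problems are considered.

- **Stability.** Given an instance, find $w\in\mathbb Q^{n_w}$ such that $\kappa_N$ with $V_f=\hat V_w$ is stabilizing.
- **Performance.** Given an instance, a stabilizing controller $\mu$ and $w(0)\in\mathbb W$ satisfying (3), find $w\in\mathbb Q^{n_w}$ such that $\kappa_N$ with $V_f=\hat V_w$ satisfies $J(\cdot,\kappa_N)\le\Lambda V$.

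The output need not lie in $\mathbb W$, approximate $V$ or have a small Bellman residual. The second problem corresponds to the initialization of [3]. There, stability alone is available from $w(0)/(1-c)$, and the purpose of training is performance. Membership in PPAD means a polynomial-time reduction that is correct on all instances satisfying the promise.

**Theorem 2.** For fixed $N,c,\gamma,\Lambda$ as above and $\chi$ as in (6), the following holds.

1. Both problems always have a solution and belong to PPAD.
2. If $\chi<1/2$, AVI solves Stability in polynomial time. It also solves Performance if $\Lambda>1/(1-2\chi)$.
3. If $\chi\ge240$, both problems are PPAD-complete, however large $\Lambda$ is. They remain hard if the solver may choose any horizon $M\le N$ and any rule for selecting among the minimizers of (1).

To express this in terms of the horizon, let
$$\bar N=1+\frac{\ln(c\gamma)}{\ln\gamma-\ln(\gamma-1)},$$
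so that $\chi=\rho^{N-\bar N}$. Since $-\ln\rho>1/\gamma$, Stability is

- solvable in polynomial time for $N\ge\bar N+0.7\gamma$,
- PPAD-complete for $N\le\bar N-5.5\gamma$.

Thus, for $c\gamma\ge1$ and unless PPAD is tractable, efficient training saves $\gamma\ln(1/c)+O(\gamma)$ steps in the worst case relative to the horizon $\gamma\ln\gamma$. For fixed $c$ and $\gamma\to\infty$ this is a vanishing fraction, although the architecture contains weights for which one step suffices.

The rest of this section proves part 3. The proofs of the next three propositions, and of parts 1 and 2, are in the appendix.

### A. Encoding a Circuit

Two requirements have to be met together. Arbitrary stabilizing weights, of any sign and size, must reveal a solution of the circuit. At the same time, every Bellman update must have a fit with a prescribed and possibly very small margin. The following proposition provides both.

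**Proposition 3.** Fix $\eta>0$. From a Pure-Circuit instance one can construct in polynomial time

- a product $\mathbb P$ of probability simplices in $\mathbb R^4$, so that a vector $p$ consists of blocks of four entries,
- a finite set $\mathcal L$ and, for each $\lambda\in\mathcal L$, a nonempty set $\mathcal T_\lambda$ of coordinates of $p$ and an affine function $B_\lambda:\mathbb P\to[0,112]$,

such that the functions $H_\lambda(p)=4\min_{t\in\mathcal T_\lambda}p_t$ have two properties.

(a) For every $p\in\mathbb P$ there is $p^+\in\mathbb P$ with
$$B_\lambda(p^+)\ge B_\lambda(p)+H_\lambda(p)-\eta\qquad\text{for all }\lambda\in\mathcal L.$$

(b) Let $p$ be any rational vector, not necessarily nonnegative, whose blocks all have the same sum $\tau$. If $H_\lambda(p)<\tau$ for all $\lambda$, a solution of the circuit can be computed from $p$ in polynomial time.

Here $H_\lambda$ measures the violation of a constraint. In the system below, each Bellman update increases a weight $a_\lambda$ by at most this violation, and $B_\lambda$ is the ceiling for that weight. Property (a) says that all ceilings can be raised simultaneously to make room, up to an error $\eta$.

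### B. The Hard Instances

Let $\chi\ge240$. Apply Proposition 3 with $\eta=c/2$ and put
$$Y=\frac{119}{c},\qquad v_j=(Y+1)\rho^{-j},\qquad\omega_j=\frac12+\frac1{j+4},\qquad\varepsilon=\frac{c\rho^N}{8\Lambda}.$$
The weights are $\tau$, $p$, $a_\lambda$, $r_{\lambda,j}$, $\sigma$ and $r_j$. In each block of $p$, three entries are free and the fourth is defined by requiring the sum $\tau$. The origin has only the input $0$. The other states, their inputs and the architecture are given by the table, in which $\lambda\in\mathcal L$ and $t\in\mathcal T_\lambda$.

| State | Inputs (stage cost) | $\hat V_w$ |
|---|---|---|
| $y_{\lambda,t}$ | go to the origin ($Y$) | $(Y-1)\tau+a_\lambda+4p_t$ |
| $z_{\lambda,0}$ | wait ($\omega_0$), or move to any $y_{\lambda,t}$ ($1$) | $Y\tau+a_\lambda+\sigma$ |
| $z_{\lambda,j}$, $1\le j<N$ | wait ($\omega_j$), or move to $z_{\lambda,j-1}$ ($v_j/\gamma$) | $r_{\lambda,j}$ |
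| $q_0$ | two inputs leading to the origin ($\varepsilon$ and $1$) | $\sigma$ |
| $q_j$, $1\le j\le N$ | move to $q_{j-1}$ ($\varepsilon\rho^{-j}/\gamma$), or exit to the origin ($1/8$) | $r_j$ |

Waiting leaves the state unchanged. The polytope $\mathbb W$ is defined by
$$\tau=1,\quad p\in\mathbb P,\quad0\le a_\lambda\le B_\lambda(p),\quad0\le r_{\lambda,j}\le2v_j,\quad0\le\sigma\le1,\quad0\le r_j\le1 .$$
This is the *performance instance*. The *stability instance* is obtained by deleting the states $q_j$ and the weights $r_j$, and by replacing $\sigma$ with $0$.

**Proposition 4.** Both instances satisfy Assumptions 1 and 2 with the given $c,\gamma$ and with $\gamma_0=\gamma/\varepsilon$. For the performance instance, there are an explicit stabilizing controller $\mu$ and an explicit $w(0)\in\mathbb W$ that satisfy (3) with zero error.

**Proposition 5.** Let $w$ be arbitrary, let $V_f=\hat V_w$ and $1\le M\le N$, and let $\kappa_M$ be obtained from any selection of minimizers. Suppose that $\kappa_M$ is stabilizing for the stability instance, or that $J(\cdot,\kappa_M)\le\Lambda V$ for the performance instance. Then $H_\lambda(p)<\tau$ for all $\lambda\in\mathcal L$.

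The instances have polynomial size and satisfy the promise by Proposition 4. By Propositions 5 and 3(b), a solution of either training problem yields a solution of the circuit. Together with Theorem 1 and part 1, this proves part 3 of Theorem 2.

*Remark 2.* The constraint $w^+\in\mathbb W$ can be made automatic. Write each inequality defining $\mathbb W$ as $h(w)\ge0$, with $h$ made linear by means of $\tau$ and scaled so that $h\le1$ on $\mathbb W$. For each $h$, add a state with $\hat V_w=(1-c)\tau+c\,h(w)$. Add two more states with $\hat V_w=(1\pm c)\tau$. Each new state goes to the origin at cost $1$. At these states, (2) holds exactly when $w^+\in\mathbb W$. Hardness therefore persists on instances where unconstrained fitting in the $l^\ast$-weighted maximum norm, started in $\mathbb W$, keeps the margin $c$ forever.

*Remark 3.* Theorem 2 concerns the controller (1) with one terminal cost from the given linear architecture. It does not say that the systems are hard to control by other means, since a finite instance is a shortest path problem. Even a modest change of architecture helps. Under (3), the function $W=\min_{i\le I}\hat V_{w(i)}$ satisfies $TW\le W+cl^\ast$ by monotonicity of $T$. As in Proposition 1, $W/(1-c)$ is then stabilizing for every $N$. The benefit of retaining earlier iterates is known from discounted problems [14], [15]. Theorem 2 shows that, for $\chi\ge240$, it cannot in general be recovered efficiently with a single weight vector unless PPAD is tractable.

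## IV. Case Study

This section realizes the stability instance in two continuous system classes. Let $S$ be its set of nonzero states, let $\mathbf e_x$ be the unit vectors of $\mathbb R^S$, and put $\mathbf e_0=0$.

**Proposition 6.** Fix $N$ and rational $c,\gamma$ with $\chi\ge240$. Under Assumptions 1 and 2, it is PPAD-hard to find weights for which $\kappa_N$ is even locally asymptotically stabilizing, in each of the following classes of unbounded dimension:

1. positive linear systems with polyhedral constraints, linear stage cost and linear basis functions;
2. continuous systems $\xi^+=f_a(\xi)+B\upsilon$ with stage cost $Q(\xi)+\upsilon^\top R\upsilon$, where $Q$ is continuous and positive definite, $R\succ0$, the basis functions are continuous, the constraint sets contain the origin in their interiors, and the terminal cost is required to be nonnegative.

In the first class, (1) is a linear program. The second has control-affine dynamics and the form of stage cost used in [3].

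*Proof.* 1) The state is a mass distribution $\xi\in\mathbb R^S_{\ge0}$ of total mass at most one. The inputs are $\upsilon_{x,u}\ge0$ with $\sum_u\upsilon_{x,u}=\xi_x$. The successor state, the stage cost and the basis functions are
$$\sum_{x,u}\upsilon_{x,u}\mathbf e_{f(x,u)},\qquad\sum_{x,u}\upsilon_{x,u}l(x,u),\qquad\sum_x\xi_x\Phi(x).$$
The Bellman operator maps the linear extension of a function $W$ on $S$ to the linear extension of $TW$. Its minimizers put mass only on minimizing inputs of the finite system. Hence $l^\ast$, $V$ and $\mathcal V_N$ are the linear extensions of their finite counterparts, and both assumptions hold with the same constants.

If $H_\lambda(p)\ge\tau$ for some $\lambda$, the proof of Proposition 5 shows that waiting is the only optimal first input at $z=z_{\lambda,N-1}$. Then $s\mathbf e_z$ is a closed-loop equilibrium for every $s\in(0,1]$. Local asymptotic stability thus implies the hypothesis of Proposition 3(b).

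2) Each state $z=z_{\lambda,j}$ has a unique cheapest input $u_z$. Take a state $\xi=(\xi',\xi'')$ with one entry $\xi'_z$ for each such $z$ and one entry $\xi''_{z,u}$ for each $u\ne u_z$. Define its mass distribution by
$$m(\xi)=\sum_z\Big[\max\Big\{(\xi'_z)^2-\sum_{u\ne u_z}(\xi''_{z,u})^2,\,0\Big\}\mathbf e_{f(z,u_z)}+\sum_{u\ne u_z}(\xi''_{z,u})^2\,\mathbf e_{f(z,u)}\Big].$$
The total mass lies between $\|\xi\|^2/2$ and $\|\xi\|^2$. Constrain it to be at most one, and constrain the entries of $\upsilon$ to $[-1,1]$. Put
$$(\xi'_z)^+=\sqrt{m_z(\xi)},\qquad(\xi'')^+=\upsilon,\qquad Q(\xi)=\sum_xm_x(\xi)\,l^\ast(x).$$
Let $R$ be diagonal with entries $l(z,u)-l^\ast(z)>0$, and use the basis functions $\sum_xm_x(\xi)\Phi(x)$.

Consider the Bellman update of $\sum_xm_x(\xi)W(x)$ with $W\ge0$. An input with $\sum_u\upsilon_{z,u}^2>m_z(\xi)$ is not optimal, because scaling these entries down lowers the cost. For all other inputs, the mass evolves and is charged exactly as in 1), with mass $\upsilon_{z,u}^2$ placed on the input $u\neq u_z$. Every $s\mathbf e_x$ with $x\in S$ and $s\in(0,1]$ equals $m(\xi)$ for some $\xi$. In particular, a nonnegative terminal cost has $\hat V_w\ge0$ on $S$. The argument of 1) therefore applies to $m(\xi)$. $\blacksquare$

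## V. Conclusion

For linear architectures that fit all Bellman updates with margin $c$, a terminal cost that stabilizes with horizon one always exists. Unless PPAD is tractable, efficient training can nevertheless guarantee only a horizon of $\gamma\ln(c\gamma)+O(\gamma)$ for $c\gamma\ge1$, and plain AVI attains this.

The result is a worst-case statement for growing problem size. The constant $240$ has not been optimized, and the range $1/2\le\chi<240$ is left open. So are smooth or linear-quadratic problems and schemes that apply several inputs per optimization. Shorter guaranteed horizons have to come from such additional structure, from a different controller, or from a nonlinear architecture as in Remark 3.

## Appendix

### Proof of Proposition 3

*Step 1: levels and defects.* Give each gate a level in $\{0,1,2,3\}$, which determines its outputs as follows.

| Level | 0 | 1 | 2 | 3 |
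|---|---|---|---|---|
| First or only output | $0$ | $\bot$ | $1$ | $1$ |
| Second output | $0$ | $0$ | $\bot$ | $1$ |

At every level, at least one of the two outputs lies in $\{0,1\}$. If an output is $0$ at one level and $1$ at another, these levels differ by at least two.

For a gate $g$, let $g_1,g_2$ be the gates producing its inputs. They may coincide, and they do for a PURIFY gate. Their levels *demand* $1$ if the gate rule requires the outputs of $g$ to be $1$, and likewise for $0$. A *defect* $\delta=(g,\pi)$ is an assignment $\pi$ of levels to $\{g,g_1,g_2\}$ of one of two kinds:

- *rising*: $1$ is demanded and $\pi(g)\ne3$;
- *falling*: $0$ is demanded and $\pi(g)\ne0$.

Let $\mathcal D$ be the set of defects. There are at most $64$ per gate. An assignment of levels to all gates that contains no defect gives a solution of the circuit.

If $(g,\pi)$ is rising and $(g,\pi')$ is falling, some input of $g$ is $0$ under one assignment and $1$ under the other. Hence
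$$|\pi(g')-\pi'(g')|\ge2\quad\text{for some }g'\in\{g_1,g_2\}.\tag{7}$$

*Step 2: one copy of the circuit.* Let $\mathbb P_1$ be the product of one simplex per gate, with coordinates $p_{g,0},\dots,p_{g,3}$. Define
$$s_g=p_{g,1}+2p_{g,2}+3p_{g,3},\qquad\phi_g=p_{g,1}+p_{g,2},$$
and, for $\delta=(g,\pi)$,
$$h_\delta(p)=4\min_{g'\in\{g,g_1,g_2\}}p_{g',\pi(g')},\qquad b_\delta(p)=2\phi_{g_1}+2\phi_{g_2}+\begin{cases}8s_g,&\delta\text{ rising},\\8(3-s_g),&\delta\text{ falling}.\end{cases}$$
On $\mathbb P_1$ one has $h_\delta\in[0,4]$ and $b_\delta\in[0,28]$.

**Claim.** For all $p\in\mathbb P_1$ and $\theta\ge0$ there is $p^+\in\mathbb P_1$ with
$$b_\delta(p^+)-b_\delta(p)\ge\min\{\theta,h_\delta(p)\}-\tfrac34\theta\qquad\text{for all }\delta\in\mathcal D.\tag{8}$$

Let $U_g$ and $D_g$ be the maxima of $\min\{\theta,h_\delta(p)\}$ over the rising and the falling defects of $g$, respectively, with empty maxima equal to zero. Then
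$$U_g\le4(1-p_{g,3})\le4(3-s_g),\qquad D_g\le4(1-p_{g,0})\le4s_g .$$
Therefore $s_g^+=s_g+(U_g-D_g)/16$ lies in $[0,3]$, and $|s_g^+-s_g|\le\theta/16$. Let $p_g^+$ be the distribution with mean $s_g^+$ that is supported on two adjacent levels. It satisfies $\phi_g^+=\psi(s_g^+)$, where $\psi(s)=\min\{s,1,3-s\}$ is $1$-Lipschitz. Consequently,
$$\phi_g^+-\phi_g\ge\Delta_g-\theta/16,$$
where
$$\Delta_g=\psi(s_g)-\phi_g=\min\{p_{g,2}+3p_{g,3},\ p_{g,0}+p_{g,3},\ 3p_{g,0}+p_{g,1}\}\ge0 .$$
Inspection of the pairs $(0,2)$, $(1,3)$ and $(0,3)$ shows that $\Delta_g\ge\min\{p_{g,j},p_{g,j'}\}$ whenever $|j-j'|\ge2$. If $U_g$ and $D_g$ are both positive, applying (7) to defects that attain them gives
$$\Delta_{g_1}+\Delta_{g_2}\ge\tfrac14\min\{U_g,D_g\}.$$
Otherwise this inequality is trivial. For a rising defect $\delta$ of $g$ it follows that
$$\begin{aligned}b_\delta(p^+)-b_\delta(p)&\ge\tfrac12(U_g-D_g)+\tfrac12\min\{U_g,D_g\}-\tfrac14\theta\\&=U_g-\tfrac12\max\{U_g,D_g\}-\tfrac14\theta\ \ge\ U_g-\tfrac34\theta .\end{aligned}$$
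For a falling defect, interchange $U_g$ and $D_g$. This proves (8).

*Step 3: a tree of copies.* The loss in (8) is now reduced to $\eta$ while the range of the ceilings stays bounded independently of $\eta$. Choose $K\ge1$ with $4(3/4)^K\le\eta$. Take one copy $p^\nu\in\mathbb P_1$ for every word $\nu$ over $\mathcal D$ of length less than $K$, and let $\mathbb P$ be the product of these copies. Put $\mathcal L=\mathcal D^K$. For $\lambda=\delta_1\cdots\delta_K$, with prefixes $\nu_j=\delta_1\cdots\delta_j$, define
$$H_\lambda(p)=\min_{1\le j\le K}h_{\delta_j}(p^{\nu_{j-1}}),\qquad B_\lambda(p)=\sum_{j=1}^K\big(\tfrac34\big)^{K-j}b_{\delta_j}(p^{\nu_{j-1}}).$$
Then $H_\lambda$ has the required form and $0\le B_\lambda\le4\cdot28=112$. Since $K$ is fixed, the construction takes polynomial time.

For (a), set $\theta_\emptyset=4$ and $\theta_{\nu\delta}=\min\{\theta_\nu,h_\delta(p^\nu)\}$, so that $\theta_\lambda=H_\lambda(p)$. Update each copy $p^\nu$ by the claim with $\theta=\theta_\nu$. The resulting sum telescopes:
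$$B_\lambda(p^+)-B_\lambda(p)\ge\sum_{j=1}^K\big(\tfrac34\big)^{K-j}\big(\theta_{\nu_j}-\tfrac34\theta_{\nu_{j-1}}\big)=H_\lambda(p)-4\big(\tfrac34\big)^K .$$

For (b), give each gate in each copy a level at which its block is largest. That entry is at least $\tau/4$, whatever the signs. Suppose that the assignment of every copy contains a defect. Choose such a defect $\delta_1$ in the copy $\emptyset$, then a defect $\delta_2$ in the copy $\delta_1$, and so on. The resulting word $\lambda$ has $H_\lambda(p)\ge\tau$, contrary to the hypothesis. Hence some copy contains no defect, and it is found by checking all copies. $\blacksquare$

### Proof of Proposition 4

The proof is given for the performance instance. For the stability instance, put $\sigma=\sigma^+=0$ and ignore the states $q_j$.

Since $v_j-v_{j-1}=v_j/\gamma$ and $\varepsilon\rho^{-N}<1/8$, the optimal cost is
$$V(y_{\lambda,t})=Y,\qquad V(z_{\lambda,j})=v_j,\qquad V(q_j)=\varepsilon\rho^{-j}.$$
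The hypothesis $\chi\ge240$ enters through the bound
$$v_j\le\frac{120}{c}\rho^{-(N-1)}=\frac{120\gamma}{\chi}\le\frac\gamma2,\qquad0\le j<N.$$
It gives $l^\ast(z_{\lambda,0})=3/4\ge v_0/\gamma$ and, since $\omega_j>1/2$, also $l^\ast(z_{\lambda,j})=v_j/\gamma$ for $j\ge1$. At the remaining states, $l^\ast$ equals $V$ or $V/\gamma$. The $\mathcal K$-bounds are automatic for a finite system with $l^\ast>0$ off the origin. Thus Assumption 1 holds.

Let $w\in\mathbb W$. Then
$$Y-1\le\hat V_w(y_{\lambda,t})\le Y+115,\qquad Y\le\hat V_w(z_{\lambda,0})\le Y+113.\tag{9}$$
As $Y>119$, it follows that $0\le\hat V_w\le2V$ at all states $y_{\lambda,t}$ and $z_{\lambda,j}$. At the states $q_j$ one has $0\le\hat V_w\le1\le V/\varepsilon$. Hence $0\le\hat V_w\le(\gamma/\varepsilon)l^\ast$ everywhere.

The table gives
$$T\hat V_w(z_{\lambda,0})=Y+a_\lambda+G_\lambda,\qquad G_\lambda=\min\{\omega_0+\sigma,H_\lambda(p)\}\in[0,H_\lambda(p)].$$
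Define $w^+$ by $\tau^+=1$, the vector $p^+$ of Proposition 3(a), and
$$a_\lambda^+=\min\{a_\lambda+G_\lambda,B_\lambda(p^+)\},\quad\sigma^+=\varepsilon,\quad r_{\lambda,j}^+=T\hat V_w(z_{\lambda,j}),\quad r_j^+=T\hat V_w(q_j).$$
Then $w^+\in\mathbb W$, because $0\le r^+_{\lambda,j}\le v_j/\gamma+2v_{j-1}\le2v_j$ and $0\le r_j^+\le1/8$. It remains to check (2).

- At $y_{\lambda,t}$, the target is $Y$. By (9), applied to $w^+$, the error is at most $115<cY$.
- At $z_{\lambda,0}$, Proposition 3(a) gives $B_\lambda(p^+)\ge a_\lambda+G_\lambda-c/2$. The error $a_\lambda^++\varepsilon-a_\lambda-G_\lambda$ therefore lies in $[-c/2,c/2]$, and $c/2<c\,l^\ast(z_{\lambda,0})$.
- At all other states the error is zero.

This proves Assumption 2.

Finally, let $\mu$ move at every $z_{\lambda,j}$, exit at every $q_j$ with $j\ge1$, and use the input of cost $1$ at $q_0$. It is stabilizing. Its cost equals $\hat V_{w(0)}$ for the weights $\tau=1$, $p\equiv1/4$, $a_\lambda=0$, $\sigma=1$, $r_{\lambda,j}=v_j$ and $r_j=1/8$, which lie in $\mathbb W$. $\blacksquare$

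### Proof of Proposition 5

First, $\sigma<1/8$. This is trivial for the stability instance. For the performance instance, $J(q_M,\kappa_M)\le\Lambda\varepsilon\rho^{-M}<1/8$, so the controller does not exit at $q_M$. In problem (1) at $q_M$, exiting at once costs exactly $1/8$ and exiting later costs more. The selected minimizer therefore consists of $M$ moves and ends at $q_0$. Its cost exceeds $\sigma$ and is at most $1/8$, which gives the claim.

Now suppose that $H_\lambda(p)\ge\tau$ for some $\lambda$. Then, for all $t\in\mathcal T_\lambda$,
$$1+\hat V_w(y_{\lambda,t})\ge1-\sigma+\hat V_w(z_{\lambda,0})>\omega_0+\hat V_w(z_{\lambda,0}).\tag{10}$$
Consider (1) with horizon $M$ at $z_{\lambda,M-1}$. A sequence that never waits ends with a move from $z_{\lambda,0}$ to some $y_{\lambda,t}$. By (10), replacing this move with waiting lowers the cost. Every minimizer therefore waits at least once.

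If a minimizer began with a move, it would wait at some $z_{\lambda,j}$ with $j<M-1$. Shifting this step to the beginning keeps the terminal state and saves $\omega_j-\omega_{M-1}>0$, a contradiction. Hence every minimizer begins by waiting. The closed loop remains at $z_{\lambda,M-1}$ forever and accumulates infinite cost, which contradicts either hypothesis. $\blacksquare$

### Proof of Theorem 2, parts 1 and 2

*Part 1.* The following result is used [16, Prop. 2.2]. Suppose that each instance defines a self-map $F$ of a rational polytope which can be evaluated exactly in polynomial time at rational points. Suppose also that, for each rational accuracy, $F$ has a modulus of uniform continuity of polynomial encoding length. Then finding a rational $w$ with $\|F(w)-w\|$ below a given rational tolerance is in PPAD.

Fix a rational $c'\in(c,1)$ with $1+2c'\rho^N/(1-c')\le\Lambda$, and let
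$$E(w',w)=\max_{x\ne0}\frac{|\hat V_{w'}(x)-T\hat V_w(x)|}{l^\ast(x)}.$$
There are rational $L,\bar w\ge1$ of polynomial length such that $E$ is $L$-Lipschitz in each argument and $\|w\|\le\bar w$ on $\mathbb W$. With $\zeta=(c'-c)/(2\bar w^2)$, define
$$F(w)=\operatorname*{arg\,min}_{w'\in\mathbb W}\ E(w',w)+\zeta\|w'\|^2 .$$
This is a convex quadratic program and can be solved exactly in polynomial time [17]. Adding the strong convexity inequalities at the two minimizers gives
$$\zeta\|F(w)-F(\tilde w)\|^2\le L\|w-\tilde w\|,$$
so the cited result applies. By Assumption 2, $E(F(w),w)\le c+\zeta\bar w^2=(c+c')/2$. Any $w\in\mathbb W$ with $\|F(w)-w\|\le(c'-c)/(2L)$ therefore satisfies (4). By Proposition 1, $w/(1-c')$ solves both problems.

*Part 2.* Since $\chi_i-\chi=\gamma_0\gamma\rho^{N-1+i}$ and $N,c,\gamma,\Lambda$ are fixed, Proposition 2 gives the required guarantee after $O(1+\log\gamma_0)$ iterations. Each iteration finds a vertex of the polytope of fits, which is a linear program. Its constraint matrix does not depend on $i$. The vertex is an affine function of $w(i)$ whose coefficients have length polynomial in the instance. The length of the common denominator thus grows by at most a fixed polynomial per iteration, and the iterates remain in the bounded set $\mathbb W$. The total time is polynomial. $\blacksquare$
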